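# PADDING THE COMPETITOR: A SHORT PROOF THAT LOSS MINIMIZATION CONTROLS SET SIZE REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) showed that thresholding a $K$-class predictor $q$ at miscoverage $\alpha$ gives prediction sets whose expected size is within $\frac{K}{\alpha}\|q-p^\star\|_1$ of optimal, where $p^\star$ is the true conditional label distribution. Their proof combines two estimates involving the calibrated threshold. We prove the same theorem by one chain of three elementary inequalities, with no estimate of the threshold. The idea is to pad a competing rule, by occasionally outputting every label, until it is as large as the conformal rule. Optimality of the Bayes rule, an input to the original proof, becomes a special case. Padding also gives the known guarantee for misspecified models and removes a factor of two from the finite-sample bound. An example shows that the leading constant of the main theorem is optimal.

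## 1 INTRODUCTION

A common way to report a classifier's uncertainty is to fit label probabilities $q$ with a proper loss and list the labels whose probability clears a threshold. Conformal prediction calibrates this threshold so that the list misses the true label with probability $\alpha$. When $q$ is the true conditional distribution $p^\star$, these lists have the least possible expected size (Vovk et al., 2016; Sadinle et al., 2019). For other $q$, the excess size is called the *set size regret*, $\mathsf{SSR}_\alpha(q)$.

The main result of Anonymous (2027, Theorem 1 and Corollary 1) is that, for every distribution and every predictor on $K$ labels,

$$0\le \mathsf{SSR}_\alpha(q)\le \frac K\alpha\|q-p^\star\|_1\le \frac{K^{3/2}}{\alpha}\sqrt{\mathsf{Reg}_{\mathsf{Brier}}(q)}. \tag{1}$$

Their proof has one obstacle to overcome. Comparing the conformal rule with the Bayes rule gives $\tau\,\mathsf{SSR}_\alpha(q)\le\|q-p^\star\|_1$, where $\tau$ is the threshold, but $\tau$ can be zero. They therefore prove a second estimate relating $\tau$, $\alpha$ and the number of excluded labels. They then multiply it by the regret and substitute the first estimate to obtain a cancellation. Since $\tau$ does not appear in (1), it is natural to ask:

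*Can set size regret be bounded without estimating the threshold?*

**Padding controls set size regret.** It can, by comparing rules of equal *size* instead of equal coverage. Take a smaller valid competitor and have it output all labels with probability $\lambda$, chosen to close the gap in size. This adds at most $\lambda K$ labels on average and puts the competitor at least $\lambda\alpha$ ahead in coverage. But among rules of a given size, $q$ predicts that its own threshold rule covers best. So the competitor's whole lead is due to the error in $q$, which gives $\lambda\alpha\le\|q-p^\star\|_1$. Section 3 writes this out in full.

**Relation to prior work.** The bound (1) is due to Anonymous (2027), whose proof is the only earlier one we know. Our two ingredients are classical. The equal-size comparison is the argument of Neyman & Pearson (1933), and Denis & Hebiri (2017) and Lorieul et al. (2021) use it for classification under a size budget. Mixing with a strictly feasible point is a standard device in convex programming (Robinson, 1975). Our contribution is to observe that mixing reduces (1) to the equal-size comparison. Appendix A gives more detail.

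**Extensions.** Section 4 derives the guarantee of Anonymous (2027) under misspecification from the same comparison. Appendix B treats tightness and finite calibration samples. The proof of (1) depends on none of these extensions.

## 2 PRELIMINARIES

**Notation.** Let $(X,Y)\sim D$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$. A *predictor* maps $\mathcal X$ to the probability simplex $\Delta(\mathcal Y)$, and the true predictor is $p^\star_y(x):=\mathbb P[Y=y\mid X=x]$. All maps are measurable. For bounded $u,v:\mathcal X\to\mathbb R^K$, put

$$\langle u,v\rangle:=\mathbb E\sum_{y\in\mathcal Y}u_y(X)v_y(X),\qquad \|u\|_1:=\mathbb E\sum_{y\in\mathcal Y}|u_y(X)|.$$

The constant all-ones map is $\mathbf 1$.

**Loss minimization.** The regret of $q$ for a loss $\ell$ is $\mathsf{Reg}_\ell(q):=\mathbb E[\ell(q(X),Y)-\ell(p^\star(X),Y)]$. For the Brier and log losses it equals $\mathbb E\|q(X)-p^\star(X)\|_2^2$ and $\mathbb E\,\mathrm{KL}(p^\star(X)\,\|\,q(X))$, respectively.

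**Prediction sets.** We describe a randomized prediction set by its *rule* $g:\mathcal X\to[0,1]^K$, where $g_y(x)$ is the probability of including label $y$ on input $x$. Its expected size and miscoverage are

$$\mathsf{size}(g)=\langle\mathbf 1,g\rangle,\qquad \mathsf{mis}(g)=\langle p^\star,\mathbf 1-g\rangle.$$

A rule is *$\alpha$-valid* if $\mathsf{mis}(g)\le\alpha$. Let $\mathsf{size}^\star_\alpha$ be the infimum of the sizes of $\alpha$-valid rules.

**Conformal prediction.** A *threshold rule* for $q$ has the form

$$h_y(x)=\mathbb I(q_y(x)>\tau)+\gamma\,\mathbb I(q_y(x)=\tau),\qquad \tau,\gamma\in[0,1]. \tag{2}$$

Its miscoverage is $(1-\gamma)F(\tau)+\gamma F(\tau^-)$, where $F$ is the CDF of $q_Y(X)$. Given $\alpha\in(0,1]$, the population conformal rule $h_q$ takes $\tau$ to be an $\alpha$-quantile of $F$ and chooses $\gamma$ so that $\mathsf{mis}(h_q)=\alpha$.

**Set size regret.** We write $\mathsf{size}_\alpha(q):=\mathsf{size}(h_q)$ and $\mathsf{SSR}_\alpha(q):=\mathsf{size}_\alpha(q)-\mathsf{size}^\star_\alpha$. The regret is nonnegative because $h_q$ is $\alpha$-valid.

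## 3 PADDING BOUNDS SET SIZE REGRET

**Theorem 1** (Anonymous, 2027, Theorem 1)**.** *For every distribution $D$, predictor $q$ and $\alpha\in(0,1]$,*

$$\mathsf{SSR}_\alpha(q)\le\frac K\alpha\|q-p^\star\|_1.$$

*Proof.* Write $h=h_q$. It suffices to bound $\mathsf{size}(h)-\mathsf{size}(g)$ for each $\alpha$-valid rule $g$ of smaller size than $h$. Since $\mathsf{size}(h)\le K=\mathsf{size}(\mathbf 1)$, there is $\lambda\in(0,1]$ for which the padded rule

$$\bar g:=(1-\lambda)g+\lambda\mathbf 1$$

has the same size as $h$. Then $\mathsf{size}(h)-\mathsf{size}(g)=\lambda(K-\mathsf{size}(g))\le\lambda K$, so the theorem follows from

$$\lambda\alpha\ \overset{\text{(a)}}{\le}\ \langle p^\star,\bar g-h\rangle\ \overset{\text{(b)}}{\le}\ \langle p^\star-q,\bar g-h\rangle\ \overset{\text{(c)}}{\le}\ \|q-p^\star\|_1. \tag{3}$$

- Step (a) holds because $\mathsf{mis}(h)=\alpha$ and $\mathsf{mis}(\bar g)\le(1-\lambda)\alpha$.
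- Step (b) holds because the sizes agree, so $\langle q,\bar g-h\rangle=\langle q-\tau\mathbf 1,\bar g-h\rangle$. This is nonpositive term by term, since $h=1$ where $q>\tau$ and $h=0$ where $q<\tau$.
- Step (c) holds because $|\bar g-h|\le1$ pointwise. □

The proof assumes nothing about the existence or form of an optimal rule. Taking $q=p^\star$ in Theorem 1 *proves* that $\mathsf{size}_\alpha(p^\star)=\mathsf{size}^\star_\alpha$. Hence $\mathsf{SSR}_\alpha(q)=\mathsf{size}_\alpha(q)-\mathsf{size}_\alpha(p^\star)$, which is the form used in the original statement.

The original proof uses the threshold structure twice and the $\ell_1$ error twice, while (3) uses each once. The termwise sign inequality in (b) is common to both proofs. The second threshold estimate and the final cancellation are no longer needed. The original proof also yields the slightly better factor $K-\mathsf{size}^\star_\alpha$ in place of $K$. So does ours, since $\mathsf{size}(g)\ge\mathsf{size}^\star_\alpha$.

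The passage to loss regret is the usual one.

**Corollary 1** (Anonymous, 2027, Lemma 1 and Corollary 1)**.** *Suppose that $\mu>0$ and $\mathbb E_{Y\sim p}[\ell(r,Y)-\ell(p,Y)]\ge\frac\mu2\|r-p\|_1^2$ for all $p,r\in\Delta(\mathcal Y)$. Then, in the setting of Theorem 1, $\mathsf{SSR}_\alpha(q)\le\frac K\alpha\sqrt{2\mathsf{Reg}_\ell(q)/\mu}$. In particular,*

$$\mathsf{SSR}_\alpha(q)\le\frac{K^{3/2}}\alpha\sqrt{\mathsf{Reg}_{\mathsf{Brier}}(q)},\qquad \mathsf{SSR}_\alpha(q)\le\frac K\alpha\sqrt{2\mathsf{Reg}_{\mathsf{log}}(q)}.$$

Appendix B.1 gives the proof. Appendix B.2 shows that the leading constant in Theorem 1 cannot be lowered, and Appendix B.3 gives the finite-sample version.

## 4 PADDING BOUNDS REGRET UNDER MISSPECIFICATION

The competitor in Section 3 need not be optimal, so it can come from any benchmark class. Moreover, the error of $q$ matters only along the two rules being compared. Write $e_q(g):=\langle q-p^\star,g\rangle$ for the amount by which $q$ overestimates the coverage of $g$, and let $t_+:=\max\{t,0\}$.

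**Theorem 2** (Anonymous, 2027, Theorem 2)**.** *Let $\alpha\in(0,1)$, let $\mathcal F$ be a nonempty class of predictors, and put $\mathsf{size}_{\mathcal F,\alpha}:=\inf_{f\in\mathcal F}\mathsf{size}_\alpha(f)$. Suppose a predictor $q$ and reals $\varepsilon_1,\varepsilon_2$ satisfy $e_q(h_q)\le\varepsilon_1$ and $-e_q(h_f)\le\varepsilon_2$ for all $f\in\mathcal F$. Then*

$$\mathsf{size}_\alpha(q)-\mathsf{size}_{\mathcal F,\alpha}\le c\,(K-\mathsf{size}_{\mathcal F,\alpha}),\qquad c:=\min\left\{1,\frac{(\varepsilon_1+\varepsilon_2)_+}{\alpha+\varepsilon_2}\right\},$$

*with $c:=1$ if $\alpha+\varepsilon_2=0$.*

The proof, in Appendix C, explains the shape of this bound: $c$ is an upper bound on the padding probability $\lambda$.

## A RELATED WORK

**Plug-in guarantees at fixed coverage.** Sadinle et al. (2019) obtain convergence rates for plug-in sets under regularity conditions. Angelopoulos et al. (2024, Section 5.2.1) prove asymptotic optimality for estimates that are consistent in total variation, assuming a continuous oracle score distribution. Anonymous (2027) gives the assumption-free quantitative bounds reproved here.

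**Plug-in guarantees at fixed size.** When the expected size is prescribed, the threshold cancels from the comparison of two rules (Denis & Hebiri, 2017, Proposition 4). Lorieul et al. (2021, Theorem 9) bound the excess miscoverage of the plug-in rule in that setting in terms of its $\ell_1$ error. Steps (b) and (c) of (3) are a direct proof of a bound of this type. Padding turns it into a size bound at fixed coverage.

**Convexity and perturbed constraints.** The full label set plays the role of the strictly feasible point in Robinson (1975): it satisfies the coverage constraint with slack $\alpha$, at cost $K$. Rigollet & Tong (2011, Proposition 4.1) use convexity in a related way to bound the cost of tightening a type I error constraint. Liu (2026) uses convexity of the size–coverage frontier in online conformal prediction.

## B DEFERRED RESULTS AND PROOFS FROM SECTION 3

### B.1 From distance to loss regret

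*Proof of Corollary 1.* Apply the hypothesis at each input and then use Jensen's inequality:

$$\mathsf{Reg}_\ell(q)\ge\frac\mu2\,\mathbb E\|q(X)-p^\star(X)\|_1^2\ge\frac\mu2\|q-p^\star\|_1^2.$$

Substitute this into Theorem 1. The Brier loss admits $\mu=2/K$, since $\|v\|_1^2\le K\|v\|_2^2$ on $\mathbb R^K$. The log loss admits $\mu=1$, by Pinsker's inequality $\mathrm{KL}(p\|r)\ge\frac12\|p-r\|_1^2$. □

### B.2 The leading constant is optimal

Anonymous (2027, Proposition 3) proves tightness up to a constant factor, using a single input and blocks of tied labels. A variant of that construction determines the constant in Theorem 1.

**Proposition 1.** *Fix $\alpha\in(0,1)$. As $K\to\infty$, there are distributions $D$ and predictors $q$ with*

$$\mathsf{SSR}_\alpha(q)\ge(1-o(1))\frac K\alpha\|q-p^\star\|_1>0.$$

*Proof.* Take a single input. Put $m=\lfloor\sqrt K\rfloor$, $N=K-m-2$ and $a=(m+1)\alpha/N$. For large $K$, assign each label the following mass.

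| | label 1 | label 2 | next $m$ labels | last $N$ labels |
|---|---|---|---|---|
| $p^\star$ | $1-\alpha-a$ | $a$ | $0$ | $\alpha/N$ |
| $q$ | $1-\alpha-a$ | $0$ | $a/m$ | $\alpha/N$ |

The set $\{1,2\}$ is $\alpha$-valid, so $\mathsf{size}^\star_\alpha\le2$. For large $K$ we have $a<\alpha$, and both $1-\alpha-a$ and $a/m$ exceed $\alpha/N$. The rule (2) with $\tau=\alpha/N$ and $\gamma=a/\alpha$ then has miscoverage $a+(1-\gamma)\alpha=\alpha$, so it is $h_q$. Its size is $1+m+N\gamma=2m+2$. Therefore $\mathsf{SSR}_\alpha(q)\ge2m$, whereas

$$\frac K\alpha\|q-p^\star\|_1=\frac{2aK}{\alpha}=\frac{2(m+1)K}{N}=(1+o(1))\,2m.\qquad\square$$

### B.3 Finite calibration samples

Fix $q$, and draw $n$ calibration examples i.i.d. from $D$, independently of $q$. Let $\widehat F$ be the empirical CDF of their scores $q_{Y_i}(X_i)$. Let $\widehat h$ be the rule (2) calibrated to miscoverage $\alpha$ with $\widehat F$ in place of $F$. The next result improves the factor $2K/\alpha$ of Anonymous (2027, Theorem 3) to $K/\alpha$. The concentration step is the same as theirs.

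**Theorem 3.** *Let $\alpha,\delta,\varepsilon\in(0,1)$ and $n\ge\frac1{2\varepsilon^2}\log\frac2\delta$. With probability at least $1-\delta$ over the calibration sample,*

$$|\mathsf{mis}(\widehat h)-\alpha|\le\varepsilon\qquad\text{and}\qquad \mathsf{size}(\widehat h)-\mathsf{size}^\star_\alpha\le\frac K\alpha\big(\|q-p^\star\|_1+\varepsilon\big).$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P[\sup_t|\widehat F(t)-F(t)|>\varepsilon]\le2e^{-2n\varepsilon^2}$, which is at most $\delta$. Outside this event, the quantities

$$\mathsf{mis}(\widehat h)=(1-\gamma)F(\tau)+\gamma F(\tau^-)\qquad\text{and}\qquad\alpha=(1-\gamma)\widehat F(\tau)+\gamma\widehat F(\tau^-)$$

differ by at most $\varepsilon$. Now run the proof of Theorem 1 with $h=\widehat h$. Only step (a) uses the miscoverage of $h$, and its left side becomes $\lambda\alpha-\varepsilon$. □

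**Standard split conformal threshold.** The usual rule takes $\gamma=1$ and lets $\tau$ be the $j$th smallest calibration score, where $j=\lfloor(n+1)\alpha\rfloor$. If $j=0$, it takes $\tau=0$ and outputs every label. Suppose $F$ is continuous, as Anonymous (2027) does for this rule. Then the miscoverage is $F(\tau)$, and $\widehat F(\tau)=j/n$ almost surely. Since $|j/n-\alpha|\le1/n$, both conclusions of Theorem 3 hold with $\varepsilon+1/n$ in place of $\varepsilon$.

## C DEFERRED PROOF FROM SECTION 4

*Proof of Theorem 2.* Fix $f\in\mathcal F$, and write $g=h_f$ and $h=h_q$. Every rule $u$ satisfies $\langle q,\mathbf 1-u\rangle=\mathsf{mis}(u)-e_q(u)$. Hence

$$\alpha-\varepsilon_1\le\langle q,\mathbf 1-h\rangle,\qquad 0\le\langle q,\mathbf 1-g\rangle\le\alpha+\varepsilon_2,$$

and in particular $c\in[0,1]$. It suffices to show that $\mathsf{size}(h)\le(1-c)\,\mathsf{size}(g)+cK$, because we can then take the infimum over $f$.

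This is immediate if $\mathsf{size}(g)\ge\mathsf{size}(h)$. Otherwise, pad $g$ to a rule $\bar g=(1-\lambda)g+\lambda\mathbf 1$ of the same size as $h$. Step (b) of (3) gives $\langle q,\bar g-h\rangle\le0$, so

$$\alpha-\varepsilon_1\le\langle q,\mathbf 1-h\rangle\le\langle q,\mathbf 1-\bar g\rangle\le(1-\lambda)(\alpha+\varepsilon_2).$$

Thus $\lambda(\alpha+\varepsilon_2)\le\varepsilon_1+\varepsilon_2$. Together with $\lambda\le1$, this gives $\lambda\le c$. Therefore

$$\mathsf{size}(h)=(1-\lambda)\,\mathsf{size}(g)+\lambda K\le(1-c)\,\mathsf{size}(g)+cK.\qquad\square$$
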